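# Error bounds and smooth Slater representations in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $h\ge 0$ be a convex function on $\mathbb R^N$ which satisfies a linear error bound and whose zero set $C$ is compact with nonempty interior. Then $h$ is the positive part of a convex function $f$ satisfying the Slater condition. We ask how smooth $f$ can be when $h$ is smooth outside $C$, up to the boundary.

For $\mathcal C^{1,1}$ data, $\nabla f$ can be given the modulus of continuity $t\log(1/t)$. No modulus of smaller order can be guaranteed, even for $\mathcal C^\infty$ data in the plane. The logarithm disappears if $\partial C$ is analytic, but even piecewise polynomial data may admit no $f$ of class $\mathcal C^2$. For data of class $\mathcal C^2$ or $\mathcal C^\infty$, we give necessary and sufficient conditions for $f$ to exist in the same class. If $C$ is strictly convex, the $\mathcal C^2$ condition involves only the normal derivative of $h$, that is, the least Lagrange multipliers.

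For smooth $\partial C$, we also determine which smooth positive functions are normal derivatives of smooth convex functions defining $C$. In this problem a solution of class $\mathcal C^{3,1}$ yields one of class $\mathcal C^\infty$. A solution of class $\mathcal C^{3,\alpha}$, $\alpha<1$, need not.

# 1 Introduction

Let $h:\mathbb R^N\to[0,+\infty[$, $N\ge2$, be convex, and assume that the feasible set

$$C=\{x\in\mathbb R^N;\ h(x)\le0\}\tag{1.1}$$

is compact with nonempty interior. For the minimization of a convex function over $C$, Tiba [12] derives the Lagrange multiplier rule from a constraint qualification which, for bounded $C$, is the error bound

$$h(x)\ge c\ \mathrm{dist}(x,C),\quad\forall x\notin C,\tag{1.2}$$

with some $c>0$. See also Tiba and Zălinescu [13].

The Slater condition implies such a bound, Robinson [11], Tiba [12, Theorem 4.1]. To separate the two conditions, [12] passes from a Slater function $f$ to its positive part $f_+$. The same device is used there to produce constraints which are smooth outside $C$ and have no Slater point. We ask whether every such constraint arises in this way.

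Call a convex function $f:\mathbb R^N\to\mathbb R$ a *Slater representation* of $h$ if

$$f_+=h,\qquad \inf f<0.\tag{1.3}$$

Its existence under (1.2) is elementary, and the real question is its smoothness. Put $\Gamma=\partial C$ and $E=\overline{\mathbb R^N\setminus C}$. We say that $h$ belongs to a smoothness class *on $E$* if it agrees on $E$ with a function $u$ of that class on $\mathbb R^N$. A smooth representation removes the kink of $h$ along $\Gamma$, while keeping convexity and all values outside $C$.

The outward normal derivative $\rho=|\nabla u|$ on $\Gamma$ has a direct meaning. Let a differentiable convex function $g$ attain its minimum over $C$ at $\bar x\in\Gamma$. Then $\bar x$ minimizes $g+\lambda h$ exactly when

$$\lambda\ge|\nabla g(\bar x)|/\rho(\bar x).\tag{1.4}$$

Thus, prescribing $\rho$ amounts to prescribing the least multiplier of every such objective.

In Section 2, we show that $\mathcal C^{1,1}$ data satisfying (1.2) have a representation with log-Lipschitz gradient, and that this is optimal even for $\mathcal C^\infty$ data. Section 3 gives exact criteria in the classes $\mathcal C^2$ and $\mathcal C^\infty$, with no assumption on the curvature of $\Gamma$. In Section 4, we reduce the $\mathcal C^2$ criterion, for strictly convex $C$, to a condition on $\rho$. We also solve, for smooth $\Gamma$ and $\rho$, the problem in which only $\rho$ is prescribed. The last section contains examples.

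These are extension problems for convex functions, and the closest earlier work is the following.

- Azagra and Mudarra [3] and Azagra, Le Gruyer and Mudarra [2] characterize the first order jets which have convex $\mathcal C^{1,\omega}$ extensions. We use their theorem. Our point is that convexity and smoothness on one side of $\Gamma$ imply its $\mathcal C^{1,1}$ hypothesis only up to a logarithm.
- In higher classes, Ghomi [6] and Yan [14] work with positive definite Hessians.
- Azagra and Mudarra [4] allow degenerate Hessians, but extend outwards from a compact convex set. They obtain an exact criterion in $\mathcal C^\infty$, of which our condition (3.4) is the analogue, and results with a loss of derivatives in finite classes.
- Herbig and McNeal [8] construct smooth convex defining functions, without prescribing the normal derivative.

To our knowledge, the sharp logarithmic loss, the $\mathcal C^2$ criteria and the characterization of $\rho$ are new. We do not obtain a criterion for (1.3) in the classes strictly between $\mathcal C^2$ and $\mathcal C^\infty$.

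Throughout, $r$ is the signed distance to $\Gamma$, negative inside $C$. It is a convex function. We write $u''$ for the Hessian, and $K,c$ for positive constants which may change from line to line. A *modulus* is a concave increasing function $\omega$ on $[0,+\infty[$ with $\omega(0+)=\omega(0)=0$. Smoothness classes are understood locally.

We often use the inequality of Glaeser [7], which follows from Taylor's formula. If $F\ge0$ has an $L$-Lipschitz gradient on the ball of radius $t_0$ about $x$, then

$$|\nabla F(x)|\le\inf_{0<t\le t_0}\Big(\frac{F(x)}t+\frac{Lt}2\Big)\le\sqrt{2LF(x)}+\frac{2F(x)}{t_0}.\tag{1.5}$$

# 2 Slater representations

**Proposition 2.1** *The function $h$ satisfies (1.2) if and only if it has a Slater representation.*

**Proof** The "if" part is the known implication recalled above.

Assume (1.2), and let $C$ contain the ball of radius $\varepsilon$ about $\hat x$. For $y\notin C$ and $w\in\partial h(y)$, we have $h(y)\le|w|\,\mathrm{dist}(y,C)$, so $|w|\ge c$. The affine function $h(y)+\langle w,\cdot-y\rangle$ is nonpositive on $C$, hence at most $-c\varepsilon$ at $\hat x$. The supremum $f$ of all these functions satisfies $f\le h$, $f=h$ outside $C$, and $f(\hat x)<0$. □

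A *defining function* is a function $u$, of class $\mathcal C^1$ near $\Gamma$, with $u=0$ and $\nabla u=\rho\nu$ on $\Gamma$. Here $\rho>0$ and $\nu$ is the outward unit normal. The hypersurface $\Gamma$ is then as smooth as $u$.

**Lemma 2.1** *Let $h$ satisfy (1.2) and agree on $E$ with $u\in\mathcal C^1$. Then $u$ is a defining function. If $f_0\in\mathcal C^1(\mathbb R^N)$ is convex, with $f_0=0$ and $\nabla f_0=\nabla u$ on $\Gamma$, then the function equal to $f_0$ on $C$ and to $h$ on $E$ is a Slater representation of $h$.*

**Proof** Applying (1.2) along a normal ray gives $\nabla u\ne0$ on $\Gamma$. In a suitable neighbourhood of a point of $\Gamma$, the set $\{u>0\}$ is connected, misses $\Gamma$ and contains points outside $C$. Hence it lies outside $C$. Since $\{u<0\}\subset C$, the first assertion follows.

The pasted function is of class $\mathcal C^1$. On any line, it is convex on each of at most three consecutive intervals, so it is convex. It is nonpositive on $C$ and negative just inside $\Gamma$. □

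The pasted function is of class $\mathcal C^{1,\omega}$ if $u$ and $f_0$ are. It is of class $\mathcal C^k$ if they are and have the same $k$-jet on $\Gamma$.

Near $\bar x\in\Gamma$, with $n=\nu(\bar x)$, we write $\Gamma$ as the set of points $\bar x+\zeta-\Phi(\zeta)n$, $\zeta\perp n$, where $\Phi\ge0$ is convex and $\Phi(0)=0$. For a unit tangent vector $\tau$, the *normal section* is

$$\gamma(\xi)=\bar x+\xi\tau-\varphi(\xi)n,\qquad\varphi(\xi)=\Phi(\xi\tau).\tag{2.1}$$

By compactness, the size of these charts and the bounds on $\Phi$ are uniform.

We shall use the following case of the extension theorem in [2]; see also [3]. *Let $\omega$ be an unbounded modulus and $G:\Gamma\to\mathbb R^N$. Suppose that, for some $M$,*

$$t\,|G(x)-G(y)|\le\langle G(y),y-x\rangle+M\int_0^t\omega(s)\,ds,\quad\forall x,y\in\Gamma,\ \forall t>0.\tag{2.2}$$

*Then there is a convex $f_0\in\mathcal C^{1,\omega}(\mathbb R^N)$ with $f_0=0$ and $\nabla f_0=G$ on $\Gamma$.*

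**Theorem 2.1** *Let $h$ satisfy (1.2) and be of class $\mathcal C^{1,1}$ on $E$. Then $h$ has a Slater representation of class $\mathcal C^{1,\omega_0}$, where $\omega_0(t)=t\log(e+1/t)$. If $\Gamma$ is real analytic, it has one of class $\mathcal C^{1,1}$.*

**Proof** Assume $0\in\mathrm{int}\,C$, and let $p$ be the gauge of $C$. It is of class $\mathcal C^{1,1}$ away from the origin. Put $\mu(x)=\langle\nabla u(x),x\rangle$ on $\Gamma$, and extend $\mu$ homogeneously of degree zero. Then $\mu$ is positive and locally Lipschitz away from the origin, and $\nabla u=\mu\nabla p$ on $\Gamma$. Set

$$B(x,y)=p(x)-p(y)-\langle\nabla p(y),x-y\rangle=p(x)-\langle\nabla p(y),x\rangle\ge0.$$

Let $x,y\in\Gamma$ and $0<t\le1$. As a limit of gradients of $h$, the vector $\nabla u(y)$ belongs to $\partial h(y)$. Since $(1+t)x\in E$,

$$t\mu(x)+Kt^2\ge h((1+t)x)\ge\langle\nabla u(y),(1+t)x-y\rangle=\mu(y)\big[t-(1+t)B(x,y)\big].$$

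Therefore

$$\mu(y)-\mu(x)\le K\big(B(x,y)/t+t\big).\tag{2.3}$$

By homogeneity, (2.3) remains valid whenever $p(x),p(y)\ge1/2$.

We need the opposite difference bounded in terms of the same quantity $B(x,y)$. We claim that

$$\mu(x)-\mu(y)\le K\big(B(x,y)/t+\omega_0(t)\big),\qquad x,y\in\Gamma.\tag{2.4}$$

This is clear if $B(x,y)\ge1/2$. Otherwise $p(z)\ge\langle\nabla p(y),z\rangle\ge1/2$ on the segment $[x,y]$. Put $\psi(s)=p(x+s(y-x))$, $s_k=2^{-k}$ and $z_k=x+s_k(y-x)$. Since $s_k-s\le s$ on $[s_{k+1},s_k]$,

$$\sum_{k\ge0}B(z_k,z_{k+1})=\sum_{k\ge0}\int_{s_{k+1}}^{s_k}(s_k-s)\,d\psi'(s)\le\int_0^1s\,d\psi'(s)=B(x,y).$$

Let $J$ be the least integer with $2^{-J}\le t$. Adding (2.3) for the pairs $(z_k,z_{k+1})$, $0\le k<J$, we get

$$\mu(z_J)-\mu(y)\le K\big(B(x,y)/t+Jt\big).$$

As $|\mu(x)-\mu(z_J)|\le Kt$, this proves (2.4).

Next, (1.5) applied to $B(\cdot,y)$ gives $|\nabla p(x)-\nabla p(y)|\le K(B(x,y)/t+t)$. Also $\langle\nabla u(y),y-x\rangle=\mu(y)B(x,y)$. Together with (2.3) and (2.4), this yields

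$$|\nabla u(x)-\nabla u(y)|\le K\big(\langle\nabla u(y),y-x\rangle/t+\omega_0(t)\big).$$

For large $K$, this holds for $t>1$ too. The function $\omega_0$ is a modulus, so $\omega_0(Kt)\le K\omega_0(t)$ for $K\ge1$, and $t\omega_0(t)\le2\int_0^t\omega_0$. Replacing $t$ by $Kt$, we obtain (2.2) for $G=\nabla u$. Lemma 2.1 gives the first assertion.

Now let $\Gamma$ be analytic. It suffices to show that $B(y,x)\le KB(x,y)$ on $\Gamma$, since (2.3) then gives (2.4) with $t$ in place of $\omega_0(t)$. This property is familiar for convex hypersurfaces of finite type, Bruna, Nagel and Wainger [5]. We include the argument.

Being compact and analytic, $\Gamma$ contains no segment, so $B>0$ off the diagonal. If $B(y_j,x_j)/B(x_j,y_j)\to\infty$, we may therefore assume that $x_j$ and $y_j$ have a common limit. Write $x_j=\gamma_j(\ell_j)$, $\ell_j>0$, in a normal section at $y_j$. Then

$$B(x_j,y_j)\ge c\,\varphi_j(\ell_j),\qquad B(y_j,x_j)\le K\ell_j\varphi_j'(\ell_j).$$

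On a subsequence, $\varphi_j$ converges with all derivatives to a nonzero analytic function. So $|\varphi_j^{(m)}(0)|\ge c$ for some fixed $m$ and all large $j$. The Taylor polynomial of degree $m$ of $s\mapsto\varphi_j(\ell_js)$ then has norm at least $c\ell_j^m$, while the remainder is $O(\ell_j^{m+1})$ in $\mathcal C^1[0,1]$. The equivalence of norms on polynomials of degree at most $m$ gives

$$\ell_j\varphi_j'(\ell_j)\le K\max_{[0,\ell_j]}\varphi_j=K\varphi_j(\ell_j),$$

which is a contradiction. □

The planar examples below have a common form. Let $b\ge1$ and $\varphi$ be smooth even convex functions on $\mathbb R$, with $\varphi(0)=0$, $\varphi\not\equiv0$ and $\varphi''\ge(b')^2$. Put

$$v(x,y)=\varphi(x)+y^2-1,\qquad h=b(x)\,v_++v_+^2.\tag{2.5}$$

Let $u=bv+v^2$, $e=(\xi,\eta)$ and $s=\langle\nabla v,e\rangle$. Where $v\ge0$, we have

$$u''(e,e)=(b+2v)\,v''(e,e)+2b'\xi s+vb''\xi^2+2s^2\ge(b'\xi+s)^2.$$

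On each line, $h$ is thus continuous, nonnegative, zero on a possibly empty interval and convex on the remaining pieces. Hence $h$ is convex. It is of class $\mathcal C^\infty$ on $E$. It satisfies (1.2), because $h\ge v_+$ and $v$ satisfies the Slater condition.

**Theorem 2.2** *Let $\omega$ be a modulus with $\omega(t)=o(t\log(1/t))$ as $t\to0$. There is a function $h$ of the form (2.5) which has no Slater representation of class $\mathcal C^{1,\omega}$.*

**Proof** For $j\ge2$, put $x_j=4^{-j}$. Choose $c_j>0$ with $c_2\le1/16$ and $c_{j+1}\le c_j^2$, so small that $t_j=c_jx_j$ satisfies

$$\omega(t_j)\le j^{-2}\,t_j\log(1/t_j).$$

Set $\lambda_j=c_j^{1/j}$ and $L_j=\log(1/\lambda_j)$. Since $c_j\le2^{-2^j}\le x_j$, we have $L_j\ge2\log2$ and $\log(1/t_j)\le2jL_j$. Hence

$$\omega(t_j)\le2t_jL_j/j.\tag{2.6}$$

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $]-\infty,1/4]$ and to $1$ on $[1/2,+\infty[$. Fix a smooth nonincreasing function $\theta$, constant on $]-\infty,-1]$ and equal to $1/(1+s)$ for $s\ge0$. Define

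$$\beta_j(x)=\frac{c_j}{\lambda_j}\,\chi\Big(\frac x{x_j}\Big)\,\theta\Big(\frac{1-x/x_j}{\lambda_j}\Big).$$

These functions are nonnegative and nondecreasing, and $|\beta_j^{(m)}|\le K_m4^{jm}c_j^{1-(m+1)/j}$. So $\beta=\sum_j\beta_j$ is smooth on $\mathbb R$ and vanishes for $x\le0$. In (2.5), take

$$b(x)=1+\int_0^{|x|}\beta,\qquad\varphi''=(b')^2,\qquad\varphi(0)=\varphi'(0)=0.$$

On $[0,x_j]$, the terms $\beta_i$ with $i<j$ vanish, and $\sum_{i>j}\beta_i\le K\sum_{i>j}c_i^{1/2}\le Kc_j$. Writing $x=x_j(1-s)$, we obtain

$$b'(x)\le\frac{Kc_j}{s+\lambda_j}\quad(0\le s\le1),\qquad b'(x)\ge\frac{c_j}{s+\lambda_j}\quad(0\le s\le\tfrac12).$$

Integration gives, with $K_0\ge1$ independent of $j$,

$$b(x_j)-1\ge\tfrac12t_jL_j,\qquad\varphi(x_j)=\int_0^{x_j}(x_j-x)\,b'(x)^2\,dx\le K_0t_j^2L_j.\tag{2.7}$$

Suppose that $f\in\mathcal C^{1,\omega}$ is a Slater representation. Then $\nabla f=b\nabla v$ on $\Gamma$. Let $y_j=\sqrt{1-\varphi(x_j)}$ and $0<t\le1$. The subgradient inequality at $(0,1)$ and Taylor's formula at $(x_j,y_j)$ give

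$$2(y_j-t-1)\le f(x_j,y_j-t)\le-2b(x_j)y_jt+Kt\omega(t).$$

For large $j$, we have $b(x_j)\le2$ and $0\le1-y_j\le\varphi(x_j)$. It follows that

$$b(x_j)-1\le3\varphi(x_j)/t+K\omega(t).$$

Take $t=12K_0t_j$. By (2.7) and the concavity of $\omega$, we get $t_jL_j\le K\omega(t_j)$. This contradicts (2.6) for large $j$. □

**Remark** The proof uses only the values of $f$ and $\nabla f$ on $\Gamma$. So no convex defining function of class $\mathcal C^{1,\omega}$ can even reproduce the least multipliers (1.4) of this constraint.

# 3 Smoothing

In this section, $u$ is a defining function of class $\mathcal C^2$ at least. It need not be convex on either side of $\Gamma$. We work in a fixed collar of $\Gamma$, on which $u$ has the sign of $r$ and $c_0|r|\le|u|\le K|r|$. Sets such as $\{|u|<d\}$ are taken in this collar.

Fix a smooth even convex function $\psi$ with $\psi(t)=|t|$ for $|t|\ge1$. The smooth maximum

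$$M_\varepsilon(a,b)=\frac{a+b}2+\frac\varepsilon2\,\psi\Big(\frac{a-b}\varepsilon\Big)$$

is convex and nondecreasing in each variable. It equals $\max(a,b)$ when $|a-b|\ge\varepsilon$. Gluing convex functions by $M_\varepsilon$ is a known technique, Azagra [1]. Here we need it with control of the derivatives up to $\Gamma$.

**Lemma 3.1** *If $u''\ge0$ near $\Gamma$, then $u$ agrees near $\Gamma$ with a convex function on $\mathbb R^N$ of the same class $\mathcal C^k$ or $\mathcal C^{k,\alpha}$.*

**Proof** Take $d$ small and $L$ large. The convex function $\max\{-c_0d/2,\ L(r-d/2)\}$ is smaller than $u$ on $\Gamma$ and larger than $u$ on $\{|r|=d\}$. A fine enough mollification $G$ has the same properties. For small $\varepsilon$, take $M_\varepsilon(u,G)$ on $\{|r|\le d\}$ and $G$ elsewhere. □

**Lemma 3.2** *Let $u\in\mathcal C^k$, $k\in\{2,\infty\}$. Suppose that for small $d>0$ there are $\eta(d)>0$ and $w_d\in\mathcal C^k(\{|u|<4d\})$ such that $(u+w_d)''\ge0$ and, for all finite $m\le k$,*

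$$|w_d|\le\eta(d),\qquad|D^mw_d|\le K_m\,\eta(d)\,d^{-m},\qquad\eta(d)=o(d^m).\tag{3.1}$$

*Then some convex $f\in\mathcal C^k(\mathbb R^N)$ has the same $k$-jet as $u$ on $\Gamma$.*

**Proof** Write $d_j=2^{-j}$, $w_j=w_{d_j}$, $\eta_j=\eta(d_j)$, and put

$$\alpha_j=\frac{100(\eta_j+\eta_{j+1})}{d_j},\qquad a_j=\sum_{i\ge j}\alpha_i,\qquad b_j=\sum_{i\ge j}\alpha_id_i\le a_jd_j.$$

Then $a_j=o(d_j^{m-1})$ for all finite $m$ with $2\le m\le k$. We consider only large $j$, so that $a_j<1$. On the side $\pm u>0$ of $\Gamma$, the function

$$g_j=(1\pm a_j)(u+w_j)-b_j$$

is locally convex. On the band $T_j=\{\frac34d_j\le|u|\le\frac32d_j\}$, we have

$$g_j-g_{j+1}=\alpha_j(|u|-d_j)+(1\pm a_j)w_j-(1\pm a_{j+1})w_{j+1}.\tag{3.2}$$

The last two terms together are at most $\alpha_jd_j/50$ in absolute value.

Put $\varepsilon_j=\alpha_jd_j/8$, and define $f=M_{\varepsilon_j}(g_j,g_{j+1})$ on $T_j$. By (3.2), $f=g_j$ near $\{|u|=\frac32d_j\}$ and $f=g_{j+1}$ near $\{|u|=\frac34d_j\}$. So the definitions on adjacent bands match. We obtain a locally convex $\mathcal C^k$ function on a neighbourhood of $\Gamma$ with $\Gamma$ removed.

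On $T_j$, (3.1) and (3.2) give, for $i=j,j+1$,

$$|D^m(g_i-u)|\le K_ma_jd_j^{1-m},\qquad\big|D^m\big((g_j-g_{j+1})/\varepsilon_j\big)\big|\le K_md_j^{-m}.$$

Since $\varepsilon_j\le a_jd_j$, the chain rule yields $|D^m(f-u)|\le K_ma_jd_j^{1-m}$ on $T_j$. For $k=2$, this bound is $o(|r|^{2-m})$. For $k=\infty$, it decays faster than every power of $|r|$.

Hence $f-u$, extended by zero on $\Gamma$, is of class $\mathcal C^k$ and has zero $k$-jet there. By continuity, $f''\ge0$ on $\Gamma$ too, and Lemma 3.1 applies. □

We measure the lack of convexity of $u$ near $\Gamma$ by

$$\Theta(d)=\sup\{2u(x)-u(x+e)-u(x-e);\ |r(x)|\le d,\ |r(x\pm e)|\le d\}\ge0.$$

**Theorem 3.1** *Let $u$ be a defining function of class $\mathcal C^k$, $k\in\{2,\infty\}$. There is a convex $f\in\mathcal C^k(\mathbb R^N)$ with the same $k$-jet as $u$ on $\Gamma$ if and only if, for $k=2$,*

$$\Theta(d)=o(d^2)\quad\text{as }d\to0,\tag{3.3}$$

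*and, for $k=\infty$,*

$$\forall m\ \exists K_m:\quad u''\ge-K_m|r|^mI\ \text{ near }\Gamma.\tag{3.4}$$

**Proof** Suppose that $f$ exists. For $k=2$, we have $f-u=o(r^2)$ uniformly. For $k=\infty$, we have $f''-u''=O(|r|^m)$ for every $m$. This gives the necessity.

Assume (3.4). Let $\kappa(d)\ge0$ be the least number with $u''\ge-\kappa(d)I$ on $\{|u|<4d\}$. Lemma 3.2 applies with $w_d=\kappa(d)|x|^2$ and $\eta(d)=K\kappa(d)+\exp(-1/d)$.

Now assume (3.3). Put $d'=5d/c_0$ and $\theta=\Theta(3d')=o(d^2)$. On the convex set $\Omega=\{r\le d'\}$, define a continuous function $v$ by

$$v=\max\{u,-5d\}\ \text{ if }r\ge-3d',\qquad v=-5d\ \text{ if }r\le-d'.$$

The two definitions agree on the overlap. We claim that

$$2v(x)\le v(x+e)+v(x-e)+\theta\quad\text{whenever }x\pm e\in\Omega.\tag{3.5}$$

This is clear if $v(x)=-5d$. Otherwise $v(x)=u(x)$ and $r(x)>-d'$. The convexity of $r$ gives $r(x\pm e)\ge2r(x)-d'\ge-3d'$, and (3.5) follows from the definition of $\Theta$.

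We next use a classical argument on approximately convex functions, Hyers and Ulam [9], Ng and Nikodem [10]. On a segment in $\Omega$, subtract from $v$ its affine interpolant at the endpoints, and let $S$ be the maximum of the difference. Apply (3.5) at a maximum point, with one of $x\pm e$ the nearer endpoint. This gives $2S\le S+\theta$, so $S\le\theta$.

By induction, $v$ satisfies Jensen's inequality for $N+1$ points with error $N\theta$. By Carathéodory's theorem, its convex envelope $g$ on $\Omega$ satisfies $v-N\theta\le g\le v$. In particular, $|g-u|\le N\theta$ on $\{|u|<5d\}$.

Choose $\kappa=\kappa(d)>0$ with $\kappa\to0$ and $\theta\le\kappa^3d^2$. Let $\chi_\delta$ be an even nonnegative mollifier of radius $\delta=\kappa d$. On $\{|u|<4d\}$, put

$$w_d=g*\chi_\delta-u=(g-u)*\chi_\delta+(u*\chi_\delta-u).$$

For small $d$, the convolutions involve only points of $\{|u|<5d\}$, and $u+w_d$ is locally convex.

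For $m=0,1,2$, the derivatives of order $m$ of the first term are at most $K\kappa^{3-m}d^{2-m}$. Those of the second term are $O(\delta^2)$, $O(\delta)$ and $o(1)$, respectively. So (3.1) holds with

$$\eta(d)=d^3+\max_{m\le2}\,d^m\sup|D^mw_d|,$$

and Lemma 3.2 applies. □

**Corollary 3.1** *Let $h$ satisfy (1.2) and agree on $E$ with $u\in\mathcal C^k$, $k\in\{2,\infty\}$. Then $h$ has a Slater representation of class $\mathcal C^k$ if and only if $u$ satisfies (3.3), respectively (3.4).*

**Proof** Such a representation equals $u$ on $E$, so it has the same $k$-jet on $\Gamma$. Apply Theorem 3.1 and Lemma 2.1. □

**Remark** Both conditions depend only on the jet of $h|_E$ on $\Gamma$, and not on the choice of $u$.

# 4 Normal derivatives and Lagrange multipliers

Let $\Gamma$ be of class $\mathcal C^2$, and let $\pi$ be the nearest point projection onto $\Gamma$, defined near $\Gamma$. For distinct $x,y\in\Gamma$ and $z=(x+y)/2$, consider the condition

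$$\rho(x)+\rho(y)-2\rho(\pi z)=o\big(\sqrt{\mathrm{dist}(z,\Gamma)}\big),\quad\text{uniformly as }|x-y|\to0.\tag{4.1}$$

This is a Zygmund type condition in which a chord is measured by the square root of its depth, instead of by its length.

**Theorem 4.1** *Let $C$ be strictly convex, and let $u$ be a defining function of class $\mathcal C^2$ with normal derivative $\rho$. There is a convex $f\in\mathcal C^2(\mathbb R^N)$ with the same 2-jet as $u$ on $\Gamma$ if and only if $u''\ge0$ on $\Gamma$ and (4.1) holds.*

**Proof** *Necessity.* Only (4.1) needs proof. Put $e=(x-y)/2$ and $\delta=\mathrm{dist}(z,\Gamma)$. The function

$$F(w)=f(w+e)+f(w-e)-2f(w)$$

is nonnegative, and $F(z)=-2f(z)\le K\delta$. Its Hessian tends to zero on bounded sets, uniformly as $e\to0$. By (1.5),

$$\nabla f(x)+\nabla f(y)-2\nabla f(z)=o(\sqrt\delta).$$

The nonnegative function $f-f(z)-\langle\nabla f(z),\cdot-z\rangle$ is at most $F(z)$ at $x$ and at $y$. By (1.5) again, $\nabla f(x)$ and $\nabla f(y)$ lie within $K\sqrt\delta$ of $\nabla f(z)$. Expanding the norm at the vector $\nabla f(z)$, which is bounded away from zero, we get

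$$\rho(x)+\rho(y)-2|\nabla f(z)|=o(\sqrt\delta)+O(\delta).$$

Since $|\nabla f(z)|=\rho(\pi z)+O(\delta)$, this is (4.1).

*Sufficiency.* We verify (3.3). Let $x$ and $x\pm e$ lie within distance $d$ of $\Gamma$. By strict convexity and compactness, $e\to0$ uniformly as $d\to0$. All the estimates below are uniform in $x$ and $e$.

Put $\bar x=\pi x$ and $n=\nu(\bar x)$. Write the component of $e$ orthogonal to $n$ as $\ell\tau$, with $\ell\ge0$ and $|\tau|=1$. In the normal section (2.1),

$$x=\bar x+t_0n,\qquad x\pm e=\gamma(\pm\ell)+t_\pm n.$$

Here $t_0,t_\pm=O(d)$, because $\langle\nabla u,n\rangle\ge c$ near $\bar x$. Set

$$\sigma=t_++t_--2t_0=\varphi(\ell)+\varphi(-\ell)=\int_{-\ell}^\ell(\ell-|\xi|)\,\varphi''(\xi)\,d\xi,$$

$$b(\xi)=\langle\nabla u(\gamma(\xi)),n\rangle,\qquad b_0=b(0),\qquad a=u''(\bar x)(n,n)\ge0.$$

We claim that there is a number $\beta$ such that

$$b(\pm\ell)=b_0\pm\beta+o(\sqrt\sigma),\qquad|\beta|\le\sqrt{ab_0\sigma}+o(\sqrt\sigma).\tag{4.2}$$

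If $\ell=0$, take $\beta=0$. Let $\ell>0$. On $[-\ell,\ell]$ we have $0\le\varphi\le\sigma$, so (1.5) gives $|\nabla\Phi(\xi\tau)|^2\le K\sigma$. Hence

$$b(\xi)=\rho(\gamma(\xi))\,\big(1+|\nabla\Phi(\xi\tau)|^2\big)^{-1/2}=\rho(\gamma(\xi))+O(\sigma).$$

If $\xi\pm s\in[-\ell,\ell]$, the midpoint $z$ of the points $\gamma(\xi\pm s)$ satisfies $|z-\gamma(\xi)|\le\sigma$. So $\mathrm{dist}(z,\Gamma)\le\sigma$ and $|\pi z-\gamma(\xi)|\le2\sigma$. Since $\rho$ is Lipschitz, (4.1) shows that all second differences of $b$ on $[-\ell,\ell]$ are $o(\sqrt\sigma)$.

The argument following (3.5), applied to $b$ and $-b$, shows that $b$ is within $o(\sqrt\sigma)$ of an affine function. Thus $b(\xi)=b_0+\beta\xi/\ell+o(\sqrt\sigma)$ for some $\beta$. Integration by parts gives

$$\int_{-\ell}^\ell(\ell-|\xi|)\,b'(\xi)\,d\xi=\int_{-\ell}^\ell\mathrm{sgn}(\xi)\,b(\xi)\,d\xi=\ell\big(\beta+o(\sqrt\sigma)\big).\tag{4.3}$$

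Differentiating $u(\gamma)=0$ twice gives $u''(\gamma',\gamma')=b\varphi''$. Also $b'=u''(\gamma',n)$. Since $u''\ge0$ on $\Gamma$, it follows that $(b')^2\le(ab_0+o(1))\varphi''$. By the Cauchy–Schwarz inequality, the square of the left side of (4.3) is at most $\ell^2(ab_0+o(1))\sigma$. This proves (4.2).

Taylor's formula in the direction $n$ now gives

$$u(x\pm e)=b(\pm\ell)t_\pm+\tfrac a2t_\pm^2+o(d^2),\qquad u(x)=b_0t_0+\tfrac a2t_0^2+o(d^2).$$

Put $q=(t_+-t_-)/2$, so that $t_+^2+t_-^2-2t_0^2=2q^2+O(d\sigma)$. By (4.2),

$$u(x+e)+u(x-e)-2u(x)=b_0\sigma+2\beta q+aq^2+o(\sigma+d^2)\ge X^2-o(\sigma+d^2),$$

where $X=\sqrt{b_0\sigma}-\sqrt a\,|q|$. Finally $\sigma\le K(X^2+d^2)$, so the right side is at least $-o(d^2)$. This is (3.3). □

**Corollary 4.1** *Let $h$ satisfy (1.2) and be of class $\mathcal C^2$ on $E$, and let $C$ be strictly convex. Then $h$ has a Slater representation of class $\mathcal C^2$ if and only if its normal derivative satisfies (4.1).*

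**Proof** The inequality $u''\ge0$ holds on $\Gamma$ by continuity from outside. Apply Theorem 4.1 and Lemma 2.1. □

We now prescribe only the feasible set and the multipliers, that is, $C$ and $\rho$. Let $S=d\nu$ be the shape operator and $II(\tau)=\langle S\tau,\tau\rangle\ge0$ the second fundamental form. We write $\nabla^2_\Gamma\rho$ for the Riemannian Hessian of $\rho$ on $\Gamma$.

**Theorem 4.2** *Let $\Gamma$ and $\rho:\Gamma\to\,]0,+\infty[$ be of class $\mathcal C^\infty$. The following are equivalent:*

*(a) $\rho$ is the normal derivative of a convex defining function in $\mathcal C^\infty(\mathbb R^N)$;*

*(b) $\rho$ is the normal derivative of a convex defining function in $\mathcal C^{3,1}(\mathbb R^N)$;*

*(c) there is $K$ such that, for all unit tangent vectors $\tau$ of $\Gamma$,*

$$|d\rho(\tau)|^2+|\nabla^2_\Gamma\rho(\tau,\tau)|^2\le K\,II(\tau).\tag{4.4}$$

**Proof** Let $u$ be any $\mathcal C^3$ defining function with normal derivative $\rho$. Differentiate $\nabla u=\rho\nu$ along the geodesic with initial velocity $\tau$, whose initial acceleration is $-II(\tau)\nu$. The first derivative gives

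$$u''(\tau,\tau)=\rho\,II(\tau),\qquad u''(\tau,\nu)=d\rho(\tau).\tag{4.5}$$

The normal component of the second derivative gives

$$u'''(\tau,\tau,\nu)-II(\tau)\,u''(\nu,\nu)=\nabla^2_\Gamma\rho(\tau,\tau)-\rho|S\tau|^2.$$

Since $S\ge0$, we have $|S\tau|^2\le K\,II(\tau)$. Therefore

$$u'''(\tau,\tau,\nu)=\nabla^2_\Gamma\rho(\tau,\tau)+O(II(\tau)).\tag{4.6}$$

Clearly (a) implies (b). Let $u$ be as in (b). The first term of (4.4) is bounded by (4.5) and the Cauchy–Schwarz inequality for $u''$. For the second term, apply (1.5) to the nonnegative $\mathcal C^{1,1}$ function $t\mapsto u''(\bar x+t\nu)(\tau,\tau)$, $\bar x\in\Gamma$, and use (4.5) and (4.6). This proves (c).

Assume (c), and take $u=(\rho\circ\pi)\,r$. Let $x=\bar x+t\nu(\bar x)$ and $e=\tau+s\nu(\bar x)$, with $\tau$ any tangent vector at $\bar x$. By Taylor's formula and (4.5),

$$u''(x)(e,e)=\rho\,II(\tau)+t\,u'''(\bar x)(\tau,\tau,\nu)+2s\,d\rho(\tau)+O(t^2|e|^2+s^2).$$

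By (4.4) and (4.6), the two middle terms are at most $K(|t||e|+|s|)\sqrt{II(\tau)}$ in absolute value. So, for some constant $K_1$,

$$u''(x)(e,e)\ge\tfrac12\rho\,II(\tau)-K_1(t^2|e|^2+s^2).$$

Put $q(x)=A+K_1|x|^2$, with $A>0$. Then

$$(qr^2)''(x)(e,e)=2qs^2+2qt\,r''(x)(e,e)+8K_1ts\langle x,e\rangle+2K_1t^2|e|^2.$$

For small $t$, the number $r''(x)(e,e)=\langle S(I+tS)^{-1}\tau,\tau\rangle$ lies between $0$ and $2II(\tau)$. Also $|8ts\langle x,e\rangle|\le t^2|e|^2+16|x|^2s^2$. Hence

$$(u+qr^2)''(x)(e,e)\ge\big(\tfrac12\rho-4q|t|\big)II(\tau)+\big(2A-K_1-16K_1|x|^2\big)s^2.$$

Choose $A$ large, and then $|t|$ small. The function $u+qr^2$ has a nonnegative Hessian near $\Gamma$ and normal derivative $\rho$. Lemma 3.1 gives (a). □

**Remark** Suppose in addition that $C$ is strictly convex. Then $\rho$ is the normal derivative of a convex defining function of class $\mathcal C^2$ if and only if (4.1) holds and $|d\rho(\tau)|^2\le K\,II(\tau)$. Indeed, by (4.5), the last inequality is necessary, and it makes the Hessian of $(\rho\circ\pi)r+Ar^2$ nonnegative on $\Gamma$ for large $A$. Then Theorem 4.1 applies.

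# 5 Examples and applications

We first show that the class $\mathcal C^{3,1}$ in Theorem 4.2 cannot be lowered.

**Proposition 5.1** *For each $\alpha<1$, there are a convex body $C\subset\mathbb R^3$ with analytic boundary and an analytic function $\rho>0$ on $\Gamma$ with the following property. The function $\rho$ is the normal derivative of a convex defining function of class $\mathcal C^{3,\alpha}$, but of none of class $\mathcal C^{3,1}$.*

**Proof** Take an integer $k\ge3$ with $1-2/k\ge\alpha$. In coordinates $(x,y,z)$, put

$$v=x^4+y^2+z^2+\varepsilon x^2z^{2k}-1,\qquad m=2+x^2z^{k-1},\qquad\sigma=x^2+z^{2k}.$$

For $e=(\xi,\eta,\zeta)$, let $Q=\sigma\xi^2+\eta^2+\zeta^2$. The only mixed term in $v''(e,e)$ is $8k\varepsilon xz^{2k-1}\xi\zeta$. Fix $\varepsilon>0$ so small that its absolute value is at most $x^2\xi^2+\zeta^2$ on $[-2,2]^3$. Then $v''(e,e)\ge\varepsilon Q$ there. So $C=\{v\le0\}\subset[-1,1]^3$ is a convex body with analytic boundary, and $m\ge1$ on $C$. Let $\rho=m|\nabla v|$ on $\Gamma$.

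At a point $(0,y,z)\in\Gamma$, the vector $\tau=(1,0,0)$ is tangent, $|\nabla v|=2$ and $II(\tau)=\varepsilon z^{2k}$. On the plane $x=0$, which contains the normal,

$$(mv)_{xx}=4\varepsilon z^{2k}+2z^{k-1}v.$$

By (4.6), $\nabla^2_\Gamma\rho(\tau,\tau)=4z^{k-1}+O(|z|^{2k-1})$. So (4.4) fails as $z\to0$, and there is no solution of class $\mathcal C^{3,1}$.

Put $\theta=1-1/k$ and $W(x,t)=t^2(x^2+t^2)^\theta$. This function is homogeneous of degree $4-2/k$ and smooth away from the origin, hence of class $\mathcal C^{3,1-2/k}$. For constants $A,B>0$, the function

$$f=mv+Av^2+B\,W(x,v)$$

has normal derivative $\rho$. By Lemma 3.1, it remains to make $f''\ge0$ near $\Gamma$. By continuity, it suffices to consider points where $t=v\ne0$.

Write $\Lambda=t^2(x^2+t^2)^{\theta-1}$. On bounded sets, direct differentiation gives

$$W_{xx}\ge2\theta(2\theta-1)\Lambda,\quad|W_{xt}|\le K\sqrt\Lambda,\quad|W_t|\le K|t|,\quad|W_{tt}|\le K,$$

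$$|\langle\nabla m,e\rangle|\le K\sqrt Q,\qquad m''(e,e)=2z^{k-1}\xi^2+O(Q).$$

Since $t^2\le K\Lambda$, we also have

$$|t||z|^{k-1}\le|t|(\sigma+t^2)^{\theta/2}\le\sqrt{(\sigma+t^2)\Lambda}\le\sqrt{\sigma\Lambda}+K\Lambda.$$

With $s=\langle\nabla v,e\rangle$,

$$\begin{aligned}f''(e,e)={}&(m+2At+BW_t)\,v''(e,e)+2s\langle\nabla m,e\rangle+t\,m''(e,e)\\&+(2A+BW_{tt})s^2+2BW_{xt}\xi s+BW_{xx}\xi^2.\end{aligned}$$

Given $A$ and $B$, the first coefficient is at least $1/2$ for small $|t|$. The estimates above and Young's inequality then give, with $K$ independent of $A$ and $B$,

$$f''(e,e)\ge\big(\tfrac\varepsilon4-K|t|\big)Q+\big(2\theta(2\theta-1)B-K\big)\Lambda\xi^2+\big(2A-K(1+B^2)\big)s^2.$$

Since $\theta>1/2$, we may choose $B$ large, then $A$ large, and then $|t|$ small. □

**Example** Let $h$ satisfy (1.2) and be of class $\mathcal C^2$ on $E$, and suppose that $\Gamma$ has positive Gauss curvature. Then $\sqrt{\mathrm{dist}(z,\Gamma)}\ge c|x-y|$ in (4.1). Since $\rho$ is of class $\mathcal C^1$, the condition holds. So $h$ has a Slater representation of class $\mathcal C^2$.

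Higher smoothness depends on more than $\rho$. For the unit ball and $h=r_++r_+^3$, we have $\rho=1$. A representation of class $\mathcal C^3$ would have second radial derivative $6r+o(r)$, which is negative just inside the ball. So there is none.

**Example** In the plane, take

$$v=x^4+y^2-1,\qquad h=(1+x^2)\,v_++v_+^2.$$

This has the form (2.5). So $h$ is convex, satisfies (1.2) and equals a polynomial on $E$. By Theorem 2.1, it has a Slater representation of class $\mathcal C^{1,1}$.

At the boundary points $(\pm s,\sqrt{1-s^4})$, we have $\rho=2+2s^2+O(s^4)$. Their midpoint has depth $s^4/2+O(s^8)$ and projects onto $(0,1)$, where $\rho=2$. The left side of (4.1) is thus $4s^2+O(s^4)$, and (4.1) fails.

By Corollary 4.1, $h$ has no Slater representation of class $\mathcal C^2$. By Theorem 4.1, no convex defining function of class $\mathcal C^2$ for the set $\{x^4+y^2\le1\}$ reproduces the least multipliers of $h$.
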